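# TRAINING COLLAPSES NEURON ENTROPY TO log d: RE-BASIN AT DIMENSION-FREE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Re-basin merges two independently trained networks by pairing their neurons. At initialization, a first-layer neuron carries entropy proportional to the input dimension $d$, and close pairs exist only at width exponential in $d$. It has been proposed that training makes re-basin work by lowering this entropy. We prove that it does, and we determine by how much. Consider a smooth network of any fixed depth with any positive weight decay, arbitrary labels, and inputs satisfying a Poincaré inequality. We show the following. i) At every local minimum the neuron entropy is $O(\log d)$, whatever the width. This order is sharp, and the bound holds even though the weights need not be close to low rank. ii) Two independent runs of stochastic gradient descent (SGD) with a small bias noise become close in weight space, up to permutation, at a width that does not depend on $d$. Re-basin then gives linear mode connectivity. iii) For inputs with independent coordinates, every neuron at a local minimum is close to one of boundedly many shared vectors plus a sparse vector. Neither independence of trained neurons nor a low-dimensional target is assumed.

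## 1 INTRODUCTION

Two networks trained from different seeds are usually separated by a loss barrier along the segment joining them. Permuting the neurons of one network often removes most of this barrier (Entezari et al., 2022; Ainsworth et al., 2023). The procedure is called re-basin, and the absence of a barrier is called linear mode connectivity (LMC). In experiments, re-basin fails at the start of training and succeeds later.

Anonymous (2023) proposed an explanation: training lowers the Shannon entropy of the neuron distribution, and neurons of lower entropy are easier to match. That work treats neurons as independent samples, and it supports the entropy decrease by an experiment with one-dimensional inputs. Ferbach et al. (2024) proved LMC through optimal transport. Their widths are exponential in the dimension of the neuron distribution, and they model feature learning by assuming that this dimension is small.

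Both accounts leave the effect of training unproved. Three questions remain:

1. Does training lower the neuron entropy on a general task, and by how much?
2. Is the decrease large enough to remove the exponential width requirement?
3. What does it imply for pruning?

**Main Result (informal):** *With weight decay and trainable biases, training lowers the entropy of a neuron from order $d$ to at most order $\log d$. As a consequence, independent runs agree up to permutation at a width independent of $d$.*

The mechanism is as follows. The gradient acting on a neuron $w$ has one term that can carry entropy of order $d$. This term is $m\Sigma w$, where $\Sigma$ is the input covariance and $m$ is the curvature of the loss in the neuron's bias. It can cancel the weight decay only when $m$ is negative, and then the bias is unstable. All other terms range over a set that polynomially many small balls can cover.

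The contributions are these:

1. We construct a codebook of polynomial size for trained neurons (Theorem 3.1). It bounds the entropy at every local minimum of the population loss, and of the training loss on $O(d)$ samples (Theorem 3.2).
2. We prove that re-basin succeeds for SGD-trained deep networks at dimension-free width (Theorem 3.4 and Corollary 5.1).
3. We show that the order $\log d$ is attained, and that the bound fails without trainable biases or without concentration of the inputs. We also derive a pruning guarantee (Section 4).

## 2 BACKGROUND

### 2.1 Definitions

**Data.** The input $x\in\mathbb R^d$, $d\ge2$, is centered and satisfies the Poincaré inequality
$$\operatorname{Var}F(x)\le \mathbb E|\nabla F(x)|^2\quad\text{for all locally Lipschitz }F. \tag{1}$$
The label $y$ may depend on $x$ in any way. Examples of (1) include the uniform law on $[-1,1]^d$ and the centered output of any 1-Lipschitz generator fed with standard Gaussian noise. By the preprint of Balasubramanian & Kasiviswanathan (2026), all isotropic log-concave laws qualify after a universal rescaling.

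Inequality (1) gives $\Sigma=\mathbb Exx^\top\preceq I$. It also gives (Bobkov & Ledoux, 1997)
$$\mathbb Ee^{|\langle v,x\rangle|}\le6\qquad(|v|\le1). \tag{2}$$

**Network.** There are $L\ge1$ hidden layers of width $n$, in the mean-field scaling (Mei et al., 2018; Nguyen & Pham, 2023):
$$h^1_i=\langle w_i,x\rangle+b^1_i,\qquad h^l=\tfrac1nW^l\sigma(h^{l-1})+b^l\quad(2\le l\le L),\qquad f_\theta=\tfrac1na^\top\sigma(h^L).$$
The activation is $C^3$, with $|\sigma|,|\sigma'|\le1$ and $|\sigma''|,|\sigma'''|\le2$. The loss $\phi(f,y)$ is $C^2$ in $f$, with $|\phi'|,|\phi''|\le1$ and $\mathbb E|\phi(0,y)|<\infty$. Tanh with the logistic loss is an example.

Write $\langle v,v'\rangle_n=\frac1nv^\top v'$, with norm $\|\cdot\|_n$, and put
$$\|\theta\|_{\rm w}^2=\frac1n\sum_i|w_i|^2+\frac1{n^2}\sum_l\|W^l\|_F^2+\|a\|_n^2,\qquad \|\theta\|^2=\|\theta\|_{\rm w}^2+\sum_l\|b^l\|_n^2 .$$
For $\lambda\in(0,1]$, the objective is
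$$\mathcal R(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|_{\rm w}^2,\qquad \mathcal L(\theta)=\mathbb E\,\phi(f_\theta(x),y).$$
Replacing $\mathbb E$ by the average $\hat{\mathbb E}$ over $N$ independent samples gives $\hat{\mathcal R}$.

Gradients are taken in the inner product of $\|\cdot\|$. The backward pass is
$$u^L=\phi'(f_\theta,y)\,a,\qquad \delta^l=u^l\odot\sigma'(h^l),\qquad u^{l-1}=\tfrac1n(W^l)^\top\delta^l,$$
and it gives
$$\begin{aligned}\nabla_{w_i}\mathcal R&=\mathbb E[\delta^1_ix]+\lambda w_i,&\nabla_{W^l}\mathcal R&=\mathbb E[\delta^l\sigma(h^{l-1})^\top]+\lambda W^l,\\ \nabla_{b^l}\mathcal R&=\mathbb E\,\delta^l,&\nabla_a\mathcal R&=\mathbb E[\phi'\sigma(h^L)]+\lambda a.\end{aligned} \tag{3}$$
The *bias curvature* of first-layer neuron $i$ is $m_i=\mathbb E[u^1_i\sigma''(h^1_i)]$.

Set $U_L=1/\lambda$, $U_{l-1}=U_l^2/\lambda$ and $R=2U_1/\lambda$. Let $\mathcal B$ be the convex set on which $|a_i|\le U_L$ and $|W^l_{ji}|\le U_l/\lambda$. All critical points and all training iterates lie in $\mathcal B$ (Lemma A.1).

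**Definition 2.1 (Neuron Distribution Entropy).** Partition the neurons of a layer into cells, so that the incoming weight vectors in each cell lie in one ball of radius $\epsilon$. Use $|\cdot|$ in the first layer and $\|\cdot\|_n$ in the others. If the cells have sizes $np_1,np_2,\dots$, the partition has entropy $-\sum_kp_k\log p_k$. The least such entropy is denoted $H_\epsilon$.

This is a coordinate-free version of the discretized entropy of Anonymous (2023).

**Constants.** The letters $C,c$ denote positive constants depending only on $\lambda$, $L$ and, for training, the step size $\eta$. Constants $K$ may also depend on $\epsilon$ and $\sigma$. **No constant depends on $n$, $d$ or the data distribution.**

### 2.2 Preliminary of Re-basin

A tuple $\pi$ of permutations, one per hidden layer, acts on $\theta$ without changing $f_\theta$ or $\|\theta\|$. *Weight matching* returns a minimizer in
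$$\operatorname{dist}(\theta,\theta')=\min_\pi\|\theta-\pi\theta'\|.$$
*Activation matching* minimizes $\mathbb E\|h^l_\theta-\pi_lh^l_{\theta'}\|_n^2$ in each layer, which is a linear assignment problem. The loss barrier is
$$B(\theta,\theta')=\sup_{\alpha\in[0,1]}\big[\mathcal L(\alpha\theta+(1-\alpha)\theta')-\alpha\mathcal L(\theta)-(1-\alpha)\mathcal L(\theta')\big].$$

**Training.** All initial coordinates are independent. Those of $\sqrt d\,w_i$ are uniform on $[-1,1]$. Each of the arrays $W^l,b^l,a$ has entries uniform on a fixed subinterval of $[-1,1]$. The update is
$$\theta_{t+1}=\theta_t-\eta\nabla\hat{\mathcal R}_t(\theta_t)+\tau\xi_t. \tag{4}$$
Here $\hat{\mathcal R}_t$ uses a fresh batch of $N$ samples. The noise $\xi_t$ is standard Gaussian on the first-layer biases and zero elsewhere.

## 3 THEORETICAL RESULTS

We first locate every neuron that is nearly stationary and has a nearly stable bias.

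**Theorem 3.1 (A Polynomial Codebook for Neurons).** *For every $\epsilon\in(0,1)$ there are $K$ and a set $\mathcal D\subset\mathbb R^d$ with $|\mathcal D|\le d^K$, independent of the labels and the width, with the following property. Each $\theta\in\mathcal B$ has a set $\mathcal E_\theta$ of at most $K$ vectors, of norm at most $K$, such that*
$$\min_{v\in\mathcal D+\mathcal E_\theta}|w_i-v|\le\epsilon+\frac2\lambda|\nabla_{w_i}\mathcal R(\theta)|$$
*for every neuron with $|w_i|\le R$ and $m_i\ge-\lambda/2$.*

See subsection C.1 for the proof. Covering the whole ball $|w|\le R$ would take exponentially many points. The codebook answers the first question.

**Theorem 3.2 (Entropy Collapse).** *For every $\epsilon\in(0,1)$ there is $K$ such that, at every local minimum of $\mathcal R$ and at every width, the vectors $w_1,\dots,w_n$ lie in $d^K$ balls of radius $\epsilon$. Moreover,*
$$H_\epsilon\le K\log d\ \text{ in the first layer},\qquad H_\epsilon\le K\ \text{ in every other hidden layer}.$$
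*If $N\ge Kd$, then with probability at least $1-\epsilon$ the same holds for all local minima of $\hat{\mathcal R}$, at all widths simultaneously.*

See subsection C.2 for the proof. To pass from entropy to alignment, we use the following consequence of Gaussian concentration. It takes the place of the assumption that neurons are independent.

**Lemma 3.3 (Relation between Entropy and Agreement).** *Let $F$ be a $\Lambda$-Lipschitz map from a Euclidean space to a pseudometric space $(M,\rho)$. Let $g,g'$ be independent standard Gaussian vectors. For every nonempty finite $\mathcal C\subset M$,*
$$\mathbb E\rho(F(g),F(g'))\le2\,\mathbb E\rho(F(g),\mathcal C)+2\Lambda\sqrt{\log|\mathcal C|}.$$

See subsection C.3 for the proof. Together with Theorem 3.1, the lemma answers the second question.

**Theorem 3.4 (Re-basin at Dimension-Free Width).** *There is $\eta_0=\eta_0(\lambda,L)>0$ such that the following holds for $0<\eta\le\eta_0$ and $\epsilon\in(0,1)$. There is a constant $K$, and for each $T\ge1$ a width $n_0=n_0(T,\epsilon,\eta,\lambda,L,\sigma)$, with this property. Let $\theta_t,\theta'_t$ be two runs of (4) with independent initializations, samples and noises. If*
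$$0<\tau\le\tfrac12,\qquad N\ge K^Td,\qquad n\ge\min\{n_0,\;K^Td^K\},$$
*then*
$$\frac1T\sum_{t<T}\mathbb E\operatorname{dist}(\theta_t,\theta'_t)\le\epsilon+C\big(\tau+T^{-1/2}\big)\log^2(1/\tau). \tag{5}$$

See subsection C.4 for the proof. With $\tau=1/T$, any fixed accuracy is reached with a number of steps and a width that do not depend on $d$, using $O(d)$ samples. The second width bound allows $T$ of order $\log d$ at polynomial width. Both $\lambda$ and the total injected variance $T\tau^2$ may be arbitrarily small.

The width $n_0$ can be far smaller than the codebook. A neuron depends stably on a $d$-dimensional random seed, but it ends near a set of entropy $O(\log d)\ll d$. By Lemma 3.3 it has therefore forgotten that seed. Only its few scalar seeds remain to be matched.

## 4 ANALYSIS IN PRACTICE

We now examine initialization, training and pruning, the three scenarios considered by Anonymous (2023). The proofs are in subsection C.5.

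### 4.1 Neuron Distribution Entropy at Initialization

**Proposition 4.1.** *With probability at least $1-2n^2e^{-d/50}$, two independent initializations have $\operatorname{dist}(\theta_0,\theta_0')\ge1/2$, and their first layers have $H_\epsilon=\log n$ for all $\epsilon<1/4$.*

Before training, the entropy thus takes its largest possible value until the width is exponential in $d$. The agreement in Theorem 3.4 is created by training.

### 4.2 Neuron Distribution Entropy After Training

The next examples mark the limits of the collapse. All have $L=1$ and $\phi(f,y)=-yf$.

**Proposition 4.2.**

*(a) The order $\log d$ is attained. Let $\sigma=\cos$, $y=1$, and let $x$ be uniform on $[-1,1]^d$. For every $k\ge1$ there is $\lambda>0$ such that, for all $d>k$ and $n=\binom dk$, some local minimum has $H_\epsilon=\log\binom dk$ for all $\epsilon<1$. For $k=1$, its first-layer matrix is a multiple of the identity.*

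*(b) The collapse fails, with $\lambda=1/10$, in each of these two settings:*

- *Frozen biases: $b=0$, $\sigma=(1-\cos)/2$, $y=1$ and $x\sim N(0,I)$.*
- *Inputs violating (1): $\sigma=\cos$, $y$ is a uniform sign, $x=0$ when $y=1$, and $x\sim N(0,I)$ when $y=-1$.*

*In both settings, whenever $2n^2<e^{d/8}$, there are two global minima with $H_c=\log n$ and $\min_\pi B(\theta,\pi\theta')\ge c$.*

Part (a) shows why entropy is the right quantity. Under (1), the first layer at a local minimum can have $d$ equal nonzero singular values. No low-rank theorem can hold in this generality, yet the entropy still collapses.

### 4.3 Neuron Distribution Entropy and Pruning

A bounded vector with $K$ nonzero entries can be specified to fixed accuracy with $O(K\log d)$ bits. For product inputs, sparsity accounts for all of the $\log d$ in Theorem 3.2.

**Corollary 4.3.** *Suppose also that the coordinates of $x$ are independent. For every $\epsilon\in(0,1)$ there is $K$ with the following property. At every local minimum of $\mathcal R$ there are vectors $e_1,\dots,e_n$, taking at most $K$ distinct values, such that magnitude pruning of $w_i-e_i$ to $K$ entries changes it by at most $\epsilon$. Pruning all neurons in this way changes the loss by at most $C\epsilon$.*

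## 5 APPLICATION

Closeness in weight space controls the barrier for both matching methods. It also controls fusion by alignment and averaging, as used by Singh & Jaggi (2020).

**Corollary 5.1 (LMC and Model Fusion).** *Under the conditions of Theorem 3.4, let $t$ be uniform on $\{0,\dots,T-1\}$ and let $\epsilon_*$ be the right side of (5).*

*(a) If $\pi$ is given by weight matching or by activation matching, then $\mathbb EB(\theta_t,\pi\theta_t')\le C\epsilon_*$.*

*(b) Take any number of independent runs, weight-match each to the first run $\theta_t$, and let $\bar\theta$ be their average. Then $\mathbb E|\mathcal L(\bar\theta)-\mathcal L(\theta_t)|\le C\epsilon_*$.*

See subsection C.5 for the proof. The runs share no seed and no data, and the required width does not grow with their number.

## 6 RELATED WORK

**(Linear) mode connectivity.** Entezari et al. (2022) proved LMC modulo permutation for two-layer networks at initialization. Ferbach et al. (2024) proved it for two-layer networks trained in the mean-field regime, and for deep networks with independent neurons. These arguments match samples in the ambient dimension unless a low-dimensional weight distribution is assumed. Theorem 3.4 derives the needed structure from training, covers any fixed depth, and removes the dependence on $d$. The layerwise propagation in Corollary 5.1 follows Ferbach et al. (2024); see also Zhou et al. (2023).

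**Structure of trained neurons.** For Gaussian inputs and targets depending on few directions, Mousavi-Hosseini et al. (2023) showed that strong weight decay drives the first layer into the target subspace. Tsikouras et al. (2025) allowed any positive weight decay at second-order stationary points. Their observation that Stein's lemma ties the weight gradient to the bias curvature is the starting point of Theorem 3.1. Our setting has no target subspace and no exact Stein identity, and the low-rank conclusion is false in it. Abbe et al. (2022) obtained dimension-free dynamics for two-layer networks learning sparse functions on the hypercube. Liang et al. (2026) and Xu et al. (2026) study other forms of neuron collapse in two-layer ReLU networks.

**Probabilistic tools.** Variance bounds for Appell polynomials under a Poincaré inequality appear in Liu & Li (2022). These polynomials are also used by Balasubramanian & Kasiviswanathan (2026). Cumulant expansions of Stein's identity go back to Barbour (1986). We prove the forms that we need. Our saddle-escape argument adapts the coupling of Jin et al. (2017) to a single neuron. Lemma 3.3 quantifies the principle that Lipschitz maps from a concentrated space to a small space are nearly constant (Gromov, 1999).

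## 7 DISCUSSION AND FUTURE WORK

For concentrated inputs, the entropy explanation of re-basin is correct in a strong form. Training lowers the neuron entropy from order $d$ to at most order $\log d$, and this removes the input dimension from the width requirement.

The results have limits. Activations are smooth and bounded, which excludes ReLU, and the scaling is mean-field. The constants grow quickly in $L$, $1/\lambda$ and $1/\epsilon$, so they give no numerical guarantee at practical widths. Theorem 3.4 uses bias noise, averages over the stopping time, and needs a width that grows with the horizon. It does not assert that all local minima share a basin. Extending it to ReLU networks with standard initialization is a natural next step.

# APPENDIX

- Appendix A: regularity of the network, uniformly in $n$ and $d$.
- Appendix B: an approximate Stein identity under the Poincaré inequality.
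- Appendix C: proofs of the results in the main text.

## A REGULARITY OF THE NETWORK

Let $\|\theta\|_*\le\|\theta\|$ be the norm obtained by replacing each $\|W^l\|_F$ with $\|W^l\|_{\rm op}$.

Collect the parameters of first-layer neuron $i$ in $z_i=(w_i,b_i^1,v_i)$, where $v_i$ is column $i$ of $W^2$. Put $|z|^2=|w|^2+b^2+\|v\|_n^2$. When $L=1$, read $v_i=a_i$ and $\delta^2=\phi'(f_\theta,y)$, with the usual scalar product. In both cases $u_i^1=\langle v_i,\delta^2\rangle_n$ and $\frac1n\sum_i|z_i|^2\le\|\theta\|^2$. Define
$$\Psi_\theta(z)=\mathbb E\big[\langle v,\delta^2_\theta\rangle_n\,\sigma(\langle w,x\rangle+b)\big]+\tfrac\lambda2\big(|w|^2+\|v\|_n^2\big).$$
By (3), the $z_i$-block of $\nabla\mathcal R(\theta)$ is $\nabla\Psi_\theta(z_i)$. Also $\partial_b^2\Psi_\theta(z_i)=m_i$.

**Lemma A.1.**

*(a) On $\mathcal B$ we have $|u_i^l|,|\delta_i^l|\le U_l$. Critical points of $\mathcal R$ and $\hat{\mathcal R}$ lie in $\mathcal B$, as do the iterates of (4) for $\eta\le1$. At critical points of $\mathcal R$, and along (4) with exact gradients, $|w_i|\le R/2$.*

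*(b) On $\mathcal B$, we have $\|\nabla\mathcal L\|\le C$ and $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|\le C\|\theta-\theta'\|_*$. The same Lipschitz bound holds for $h^l,\delta^l,f_\theta$ in mean square.*

*(c) For $\theta\in\mathcal B$ and $\|v\|_n\le R$, we have $\|\nabla^2\Psi_\theta(z)\|_{\rm op}\le C$. There, $\nabla\Psi_\theta(z)$ and $\nabla^2\Psi_\theta(z)$ are $C$-Lipschitz in $(\theta,z)$.*

*(d) On $\mathcal B$, the ordinary second derivative satisfies $|n\,\partial^2\mathcal R/\partial(b_i^1)^2-m_i|\le C/\sqrt n$. The same holds with $\hat{\mathbb E}$ in place of $\mathbb E$.*

**Proof.** (a) The first claim follows from $|u^{l-1}_i|\le(U_l/\lambda)U_l$. At a critical point, solve (3) for $a,W^L,\dots,W^2$ in this order. A step of (4) replaces a weight by a convex combination of itself and $-\lambda^{-1}$ times its loss gradient, so it preserves the same bounds. For $w_i$, use $|\mathbb E[Fx]|\le\|F\|_{L^2}$, which follows from $\Sigma\preceq I$.

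(b) Write $\Delta$ for differences between $\theta$ and $\theta'$. Then $\mathbb E\|\Delta h^1\|_n^2\le\|\Delta\theta\|_*^2$, and pointwise
$$\|\Delta h^l\|_n\le\tfrac1n\|\Delta W^l\|_{\rm op}+C\|\Delta h^{l-1}\|_n+\|\Delta b^l\|_n,$$
$$\|\Delta\delta^l\|_n\le\|\Delta u^l\|_n+2U_l\|\Delta h^l\|_n,\qquad \|\Delta u^{l-1}\|_n\le\tfrac{U_l}n\|\Delta W^l\|_{\rm op}+C\|\Delta\delta^l\|_n .$$
Likewise $|\Delta f|+\|\Delta u^L\|_n\le C(\|\Delta a\|_n+\|\Delta h^L\|_n)$. So every forward and backward difference is pointwise at most
$$C\big(\|\Delta h^1\|_n+\|\Delta\theta\|_*\big). \tag{6}$$
Insert this and the bounds of (a) in (3).

(c) Put $h=\langle w,x\rangle+b$ and $\dot h=\langle\dot w,x\rangle+\dot b$. Apart from the weight decay, the Hessian form in direction $\dot z$ is
$$\mathbb E\big[\langle v,\delta^2\rangle_n\sigma''(h)\dot h^2+2\langle\dot v,\delta^2\rangle_n\sigma'(h)\dot h\big].$$
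By (2), $\mathbb E\dot h^4\le C|\dot z|^4$. The Hessian claims follow from Cauchy–Schwarz and (b). The gradient is affine in $\delta^2$, so (b) also gives its Lipschitz dependence on $\theta$.

(d) Differentiating $\mathbb E[u_i^1\sigma'(h_i^1)]$ in $b_i^1$ gives $m_i+\mathbb E[\sigma'(h_i^1)\,\partial u_i^1/\partial b_i^1]$. By (6), the last derivative is pointwise at most $C/\sqrt n$. ∎

## B AN APPROXIMATE STEIN IDENTITY

Let $\Gamma(s)=\log\mathbb Ee^{\langle s,x\rangle}$, which is analytic near $0$ by (2). Define symmetric tensors $\kappa_j$ and $A_j(x)$, the normalized cumulants and Appell polynomials, by
$$\Gamma(s)=\sum_{j\ge2}\langle\kappa_j,s^{\otimes j}\rangle,\qquad e^{\langle s,x\rangle-\Gamma(s)}=\sum_{j\ge0}\langle A_j(x),s^{\otimes j}\rangle .$$
In particular $\kappa_2=\Sigma/2$. For a symmetric tensor $M$, write $M[w^j]$ for its contraction with $j$ copies of $w$.

**Lemma B.1.**

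*(a) $\mathbb E\langle A_j,M\rangle^2\le\|M\|_F^2$ for every tensor $M$. Hence $\|\mathbb E[uA_j]\|_F\le\|u\|_{L^2}$ for every $u=u(x,y)$.*

*(b) For $p,q\ge1$, the tensor $\kappa_{p+q}$, read as a $d^p\times d^q$ matrix, has operator norm at most $1$.*

*(c) For $j\ge2$ and $g\sim N(0,I_d)$, we have $\mathbb E\sup_{|w|\le1}|\langle g,\kappa_{j+1}[w^j]\rangle|\le\sqrt{2j\log d}$.*

**Proof.** (a) We may take $M$ symmetric. For $j\ge1$, the generating function gives $\mathbb EA_j=0$ and $\partial_k\langle A_j,M\rangle=\langle A_{j-1},M_k\rangle$, where $M_k$ is the $k$-th slice of $M$. Apply (1) and induct from $A_0=1$. The second claim follows by duality.

(b) The matrices $G_{pq}=\mathbb E[A_p\otimes A_q]$ have norm at most $1$ by (a). Multiplying two generating functions and taking expectations gives
$$\Gamma(s+t)-\Gamma(s)-\Gamma(t)=\log\Big(1+\sum_{p,q\ge1}\langle s^{\otimes p},G_{pq}t^{\otimes q}\rangle\Big).$$
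Compare the terms of bidegree $(p,q)$. Tensor powers span the symmetric tensors, so $\binom{p+q}p\kappa_{p+q}$ is the compression to symmetric tensors of
$$\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{p_1+\dots+p_r=p\\q_1+\dots+q_r=q}}G_{p_1q_1}\otimes\dots\otimes G_{p_rq_r},$$
where all parts are positive. The norm of this matrix is at most
$$\sum_r\binom{p-1}{r-1}\binom{q-1}{r-1}=\binom{p+q-2}{p-1}\le\binom{p+q}p .$$

(c) Read the $k$-th slice of $\kappa_{j+1}$ as a $d\times d^{j-1}$ matrix $M_k$. The supremum is at most $\|\sum_kg_kM_k\|_{\rm op}$. The matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1) states that this norm has mean at most $\sqrt{2\nu\log(d+d^{j-1})}$, where
$$\nu=\max\Big\{\big\|\textstyle\sum_kM_kM_k^\top\big\|_{\rm op},\ \big\|\sum_kM_k^\top M_k\big\|_{\rm op}\Big\}.$$
The two terms are the squared norms in (b) for $(p,q)=(1,j)$ and $(2,j-1)$. So $\nu\le1$. Finally, $d+d^{j-1}\le d^j$. ∎

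Part (c) needs $j\ge2$. The covariance term $j=1$ is the only one that it does not control.

**Lemma B.2.** *For every $\epsilon>0$ there is an integer $K$ with the following property. If $|u(x,y)|\le U_1$, $|w|\le R$, $b\in\mathbb R$ and $h=\langle w,x\rangle+b$, then*
$$\mathbb E[u\sigma'(h)x]=\mathbb E[u\sigma''(h)]\,\Sigma w+\sum_{j=2}^K\alpha_j\,\kappa_{j+1}[w^j]+\sum_{j=0}^K\beta_j\,\mathbb E[uA_{j+1}][w^j]+e, \tag{7}$$
*for some scalars with $|\alpha_j|,|\beta_j|\le K$ and some vector with $|e|\le\epsilon$.*

**Proof.** Put $\zeta=\langle w,x\rangle$. Take the gradient in $s$ of
$$\mathbb E[ue^{\langle s,x\rangle}]=e^{\Gamma(s)}\sum_j\langle\mathbb E[uA_j],s^{\otimes j}\rangle,$$
and then set $s=tw$. For $p(\zeta)=e^{t\zeta}$ and small $t$, this gives
$$\mathbb E[up(\zeta)x]=\sum_{j\ge1}(j+1)\mathbb E[up^{(j)}(\zeta)]\,\kappa_{j+1}[w^j]+\sum_{j\ge0}(j+1)\mathbb E[p^{(j)}(\zeta)]\,\mathbb E[uA_{j+1}][w^j]. \tag{8}$$
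Comparing powers of $t$ proves (8) for every polynomial $p$. Its first term is $\mathbb E[up'(\zeta)]\Sigma w$.

Let $\omega(t)=e^{|t|/(2R)}$, so that $\mathbb E\omega(\zeta)^2\le6$ by (2). The functions $q/\omega$, with $q$ a polynomial, are dense in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. Then the Fourier transform of $\mu/\omega$ is analytic in a strip and has all derivatives zero at the origin, so $\mu=0$.

The family $\{\sigma''(\cdot+b)/\omega:b\in\mathbb R\}$ is precompact in $C_0(\mathbb R)$ by Arzelà–Ascoli. Given $\epsilon'>0$, a fixed finite list of polynomials therefore contains, for each $b$, some $q$ with $|q-\sigma''(\cdot+b)|\le\epsilon'\omega$.

Put $p(t)=\sigma'(b)+\int_0^tq$. Then $|p-\sigma'(\cdot+b)|\le2R\epsilon'\omega$. The degree and coefficients of $p$ are bounded uniformly in $b$. By (2), so are the scalar factors in (8). Now replace $p(\zeta)$ by $\sigma'(h)$ on the left of (8), and $p'(\zeta)$ by $\sigma''(h)$ in its first term. The total error is at most $3\sqrt6\,U_1R\epsilon'$, which is at most $\epsilon$ for small $\epsilon'$. ∎

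We also use two covering facts. In both, $C_0$ is an absolute constant.

**(S)** If $\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle\le w_0$, then $\exp(C_0w_0^2/\epsilon^2)$ balls of radius $\epsilon$ cover $\mathcal S$. This is Sudakov's inequality (Vershynin, 2018, Section 7.4).

**(E)** The image of the unit ball under an operator of Hilbert–Schmidt norm at most $A$ is covered by $(1+C_0A/\epsilon)^{4A^2/\epsilon^2}$ balls of radius $\epsilon$. This holds because at most $4A^2/\epsilon^2$ singular values exceed $\epsilon/2$.

## C MISSING PROOFS

### C.1 Proof of Theorem 3.1

Apply Lemma B.2 with $u=u_i^1$ and accuracy $\epsilon'=\lambda\epsilon/8$. By (3),
$$\nabla_{w_i}\mathcal R=(\lambda I+m_i\Sigma)w_i+X_i+Y_i+e_i,\qquad|e_i|\le\epsilon', \tag{9}$$
where $X_i$ and $Y_i$ are the two sums in (7). Both have norm at most $K$ by Lemma B.1.

*The terms $X_i$.* They belong to
$$\mathcal S=\Big\{\sum_{j=2}^K\alpha_j\kappa_{j+1}[w^j]:\ |\alpha_j|\le K,\ |w|\le R\Big\}.$$
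This set does not depend on the labels or the network. By Lemma B.1(c) and (S), it has an $\epsilon'$-net $\mathcal X$ of size at most $d^K$, after enlarging $K$.

*The terms $Y_i$.* The operator $v\mapsto\langle v,\delta^2\rangle_n$ into $L^2$ has squared Hilbert–Schmidt norm $\mathbb E\|\delta^2\|_n^2\le C$. By (E), the functions $u_1^1,\dots,u_n^1$ have a net of bounded size at any fixed accuracy. By Lemma B.1(a), a fine enough net changes each $Y_i$ by at most $\epsilon'/2$ when $u_i^1$ is replaced by its net point $u$ and the $\beta_j$ are kept.

For each such $u$, the tensor $\mathbb E[uA_{j+1}]$ is an operator $(\mathbb R^d)^{\otimes j}\to\mathbb R^d$ of bounded Hilbert–Schmidt norm. It is applied to the bounded vector $\beta_jw_i^{\otimes j}$. Using (E) again and summing over $j$, the vectors $Y_i$ have an $\epsilon'$-net $\mathcal Y_\theta$ of size at most $K$.

*Solving for $w_i$.* For $m\in[-\lambda/2,2U_1]$, the matrix $J_m=(\lambda I+m\Sigma)^{-1}$ has norm at most $2/\lambda$ and is $4/\lambda^2$-Lipschitz in $m$. Choose a grid of boundedly many $m$ such that rounding to the grid changes $J_m(X+Y)$ by at most $\epsilon/4$, for all $X\in\mathcal X$ and $Y\in\mathcal Y_\theta$. With $m$ ranging over the grid, put
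$$\mathcal D=\{-J_mX:X\in\mathcal X\},\qquad \mathcal E_\theta=\{-J_mY:Y\in\mathcal Y_\theta\}.$$
By (9), the distance from $w_i$ to $\mathcal D+\mathcal E_\theta$ is at most $\frac2\lambda(|\nabla_{w_i}\mathcal R|+3\epsilon')+\epsilon/4$. This is the claimed bound. ∎

### C.2 Proof of Theorem 3.2

For $l\ge2$, row $j$ of $W^l$ at a critical point equals $-\lambda^{-1}\mathbb E[\delta_j^l\sigma(h^{l-1})]$. The operator $F\mapsto\mathbb E[F\sigma(h^{l-1})]$ from $L^2$ to $(\mathbb R^n,\|\cdot\|_n)$ has Hilbert–Schmidt norm at most $1$. So (E) gives $H_\epsilon\le K$. The same argument applies to $\hat{\mathbb E}$.

In the first layer, the claim is trivial when $n\le C$. For larger $n$, Lemma A.1(d) gives $m_i\ge-\lambda/4$ at a local minimum of $\mathcal R$. Theorem 3.1 then gives the covering, and hence the entropy bound.

For $\hat{\mathcal R}$, let $\gamma=\lambda\epsilon/4$. We claim that if $N/d$ is large, then with probability at least $1-\epsilon$,
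$$\sup_{|v|\le1}\hat{\mathbb E}|\langle v,x\rangle|\le2,\qquad|(\hat{\mathbb E}-\mathbb E)[\delta_i^1x]|\le\gamma,\qquad|(\hat{\mathbb E}-\mathbb E)[u_i^1\sigma''(h_i^1)]|\le\gamma, \tag{10}$$
for all widths, all $i$, and all $\theta\in\mathcal B$ with $\max_j|w_j|\le R$.

Assume (10), and take a local minimum of $\hat{\mathcal R}$ with $n>C$. The first bound and (3) give $|w_i|\le R$. The other two, with Lemma A.1(d), give $|\nabla_{w_i}\mathcal R|\le\gamma$ and $m_i\ge-\lambda/2$. Theorem 3.1 at accuracy $\epsilon/2$ then finishes the proof.

To prove (10), call a class $\mathcal F$ *negligible* if its Rademacher average $\mathbb E\sup_{F\in\mathcal F}|\frac1N\sum_s\pm F(x_s,y_s)|$ tends to zero as $N/d\to\infty$, uniformly in $d$ and the data law. By symmetrization, $\mathbb E\sup_F|\hat{\mathbb E}F-\mathbb EF|$ then tends to zero too. The linear functions $\langle w,x\rangle$ with $|w|\le R$ are negligible, since their average is at most $R\sqrt{d/N}$. The following operations preserve negligibility.

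- Sums, finite unions, and bounded multiples of absolutely convex hulls.
- Maps $F\mapsto\psi(F,y)$, with $\psi$ uniformly Lipschitz in $F$ and $\psi(0,y)$ bounded. This is the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12).
- Products of uniformly bounded classes, by polarization and the previous item.
- Passing to $\{\sigma^{(k)}(F+b):F\in\mathcal F,\,b\in\mathbb R\}$ for $k\le2$, provided $\sup_F\mathbb E|F|\le C$. Indeed, for any $\rho>0$, finitely many values of $b$ approximate all others to within $\rho(1+|F|)$, and $\mathbb E\sup_F\hat{\mathbb E}|F|$ stays bounded.

Following the forward and backward passes, the classes of all functions $\delta_i^1$ and $u_i^1\sigma''(h_i^1)$ are therefore negligible. So is the class of all $|\langle v,x\rangle|$ with $|v|\le1$.

For $\delta_i^1\langle v,x\rangle$, clip $\langle v,x\rangle$ to $[-M,M]$. The clipped products are negligible. The remainder is bounded by $U_1(|\langle v,x\rangle|-M)_+$, a negligible class with means at most $U_1/M$. Choose $M$ large, then $N/d$ large, and apply Markov's inequality. ∎

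### C.3 Proof of Lemma 3.3

Put $Z_v=\rho(F(g'),v)-\rho(F(g),v)$. The triangle inequality through the point of $\mathcal C$ nearest to $F(g)$ gives
$$\rho(F(g),F(g'))\le2\rho(F(g),\mathcal C)+\max_{v\in\mathcal C}Z_v .$$
Each $Z_v$ is a centered, $\sqrt2\Lambda$-Lipschitz function of $(g,g')$. Gaussian concentration gives $\mathbb Ee^{tZ_v}\le e^{t^2\Lambda^2}$. Hence $\mathbb E\max_vZ_v\le t^{-1}\log|\mathcal C|+t\Lambda^2$ for all $t>0$. Optimize over $t$. ∎

### C.4 Proof of Theorem 3.4

It suffices to prove (5) with $C\epsilon$ in place of $\epsilon$. Let $\beta\ge1$ bound $\lambda$ plus the constants in Lemma A.1(b,c), and take $\eta_0=1/(2\beta)$. The exact gradient step is then 2-Lipschitz on $\mathcal B$.

Let $S$ be the least integer with $(1+\eta\lambda/4)^{S-1}\ge1/\tau$, so that $S\le C\log(1/\tau)$. If $T<S$, then (5) is trivial, because $\mathbb E\|\theta_t\|\le CT\le CS^2T^{-1/2}$. So assume $T\ge S$. We take $n_0\ge K^T$, so that $n\ge K^T$ under either width condition.

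**Step 1: exact gradients.** A one-sample loss gradient has squared norm at most $C(1+|x|^2)$. So the batch error has mean square at most $Cd/N$. Run (4) with $\nabla\mathcal R$ in place of $\nabla\hat{\mathcal R}_t$, keeping the initialization and bias noise. Up to time $T$, the two trajectories differ by at most $C2^T\sqrt{d/N}\le\epsilon$ in expectation. From now on, gradients are exact.

Smoothness gives
$$\mathbb E\mathcal R(\theta_{t+1})\le\mathbb E\mathcal R(\theta_t)-\tfrac\eta2\mathbb E\|\nabla\mathcal R(\theta_t)\|^2+\tfrac\beta2\tau^2 .$$
Since $|f_\theta|\le1/\lambda$ on $\mathcal B$, we have $\mathcal R(\theta_0)-\inf_{\mathcal B}\mathcal R\le C$. Therefore
$$\sum_{t<2T}\mathbb E\Big[\|\nabla\mathcal R(\theta_t)\|^2+\|\theta_{t+1}-\theta_t\|^2\Big]\le C(1+T\tau^2). \tag{11}$$

**Step 2: unstable biases are rare.** Fix $t<T$ and a neuron $i$. Condition on all randomness except the scalar $\xi_{t,i}$. This fixes $\theta_t$. Suppose that $m_i(\theta_t)<-\lambda/2$.

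Let $r=c/S$, with $c\le1/2$ small. Call a value of $\xi_{t,i}$ *stuck* if
$$|z_{i,t+k}-z_{i,t}|+\|\theta_{t+k}-\theta_t\|\le r\qquad(1\le k\le S).$$
Take two distinct stuck values $\xi,\xi'$, and let $\Delta_k$ be the resulting difference in $z_{i,t+k}$. Then $\Delta_1$ points along the bias and has length $\tau|\xi-\xi'|$. During these $S$ steps, the two whole networks differ by at most $2^S|\Delta_1|/\sqrt n$. This is at most $r|\Delta_1|$, because $n\ge K^T$.

Put $P=I-\eta\nabla^2\Psi_{\theta_t}(z_{i,t})$. It is self-adjoint, with spectrum in $[\frac12,\frac32]$. Lemma A.1(c) gives
$$|\Delta_{k+1}-P\Delta_k|\le Cr\big(|\Delta_k|+|\Delta_1|\big)\qquad(1\le k<S).$$
Let $Q(\Delta)=\langle\Delta,P\Delta\rangle/|\Delta|^2$. We use four facts:

- $Q(\Delta_1)=1-\eta m_i>1+\eta\lambda/2$.
- $|P\Delta|\ge Q(\Delta)|\Delta|$.
- $Q(P\Delta)\ge Q(\Delta)$, because the sequence $\langle\Delta,P^j\Delta\rangle$ is log-convex.
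- A relative perturbation of $\Delta$ of size $\rho\le1/2$ changes $Q$ by at most $C\rho$.

For small $c$, induction on $k$ now gives
$$Q(\Delta_k)\ge1+\tfrac{\eta\lambda}2-Crk\ge1+\tfrac{3\eta\lambda}8,\qquad|\Delta_{k+1}|\ge\big(1+\tfrac{\eta\lambda}4\big)|\Delta_k| .$$
By the choice of $S$, it follows that $|\xi-\xi'|\le|\Delta_S|\le2r\le1$. The stuck set thus has diameter at most $1$, and Gaussian measure below $1/2$.

Remove the conditioning. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb P\big(m_i(\theta_t)<-\tfrac\lambda2\big)\le2\,\mathbb P(\text{not stuck})\le\frac{4S}{r^2}\sum_{k=t}^{t+S-1}\mathbb E\Big[|z_{i,k+1}-z_{i,k}|^2+\|\theta_{k+1}-\theta_k\|^2\Big].$$
By (11), the average of the right side over $i$ and $t<T$ is at most $CS^4(T^{-1}+\tau^2)$. Define
$$\chi_t=\mathbb E\Big[\|\nabla\mathcal R(\theta_t)\|+\big(\tfrac1n\#\{i:m_i(\theta_t)<-\lambda/2\}\big)^{1/2}\Big].$$
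Jensen's inequality and (11) yield
$$\frac1T\sum_{t<T}\chi_t\le CS^2\big(T^{-1/2}+\tau\big). \tag{12}$$

**Step 3: a codebook for whole networks.** We construct a deterministic finite set $\mathcal C$ of parameter vectors such that
$$\mathbb E\min_{\vartheta\in\mathcal C}\|\theta_t-\vartheta\|\le C(\epsilon+\chi_t)\qquad(t<T). \tag{13}$$

*First layer.* Round the vectors of $\mathcal E_{\theta_t}$ to a fixed $\epsilon$-net of the ball of radius $K$. There are at most $e^{Kd}$ possible rounded lists. Replace each $w_i$ with $m_i\ge-\lambda/2$ by its rounded codeword from Theorem 3.1. Replace the other $w_i$ by zero, at a cost of at most $R$ each.

*Hidden matrices.* By (3), $W^l$ is within $\|\nabla\mathcal R\|/\lambda$ of $-\lambda^{-1}\mathbb E[\delta^l\sigma(h^{l-1})^\top]$. The average over $\lceil\epsilon^{-2}\rceil$ random data points approximates this expectation with mean square error at most $C\epsilon^2$. So some choice of points has error at most $C\epsilon$; this is Maurey's sampling argument. Round the values of $\delta^l_j$ and $\sigma(h_i^{l-1})$ at these points to multiples of $\epsilon$.

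*Scalars.* Each bias has fourth moment at most $CT^4$. Clipping it at $\pm T^2/\epsilon$ therefore costs at most $C\epsilon$ in root mean square. Round the clipped biases and the $a_i$ to multiples of $\epsilon$.

The resulting network is determined by the rounded list together with one *type* per neuron. The type records the neuron's codeword indices and its rounded values, and it comes from a fixed alphabet of size at most $d^KT^2$. Let $\mathcal C$ contain all networks so described. Then (13) holds.

Up to permutation, only the number of neurons of each type in each layer matters. Writing $\bar{\mathcal C}$ for a set of representatives of the permutation classes, we have
$$\log|\mathcal C|\le K\big(d+n\log(dT)\big),\qquad\log|\bar{\mathcal C}|\le Kd+d^KT^2\log(n+1). \tag{14}$$

**Step 4: polynomial width.** A uniform variable on a subinterval of $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian. So we can write $\theta_t=\theta_t(g,V,s)$ for independent standard Gaussian arrays. Here $g$ generates the first-layer weights, $V$ generates the hidden matrices, and $s$ generates the biases, the output weights and the bias noises. The 2-Lipschitz bound on each step gives, for $t<T$,
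$$\|\theta_t(g,V,s)-\theta_t(g',V',s')\|\le4^T\Big(\frac{|g-g'|}{\sqrt{nd}}+\frac{|V-V'|}n+\frac{|s-s'|}{\sqrt n}\Big). \tag{15}$$
Apply Lemma 3.3 with $\rho=\operatorname{dist}$ and the set $\bar{\mathcal C}$:
$$\mathbb E\operatorname{dist}(\theta_t,\theta_t')\le C(\epsilon+\chi_t)+C4^T\sqrt{n^{-1}\log|\bar{\mathcal C}|}.$$
By (14), the last term is at most $\epsilon$ once $n\ge K^Td^K$, for a larger $K$. With (12), this proves (5) under the second width condition.

**Step 5: dimension-free width.** We change the three arrays one at a time.

*Changing $g$.* Condition on $(V,s)$ and apply Lemma 3.3 with the norm $\|\cdot\|$ and the set $\mathcal C$. By (13), (14) and (15),
$$\mathbb E\|\theta_t(g,V,s)-\theta_t(g',V,s)\|\le C(\epsilon+\chi_t)+2\cdot4^T\sqrt{K\Big(\frac1n+\frac{\log(dT)}d\Big)} .$$
There is $d_0$, depending on $T$ and $\epsilon$, such that the last term is at most $\epsilon$ whenever $n,d\ge d_0$. If $d<d_0$, Step 4 already applies at width $K^Td_0^K$. So we may assume $n,d\ge d_0$.

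*Changing $V$.* Let $\tilde\theta_t=\theta_t(g,V',s)$, and put
$$D_t=\theta_t-\tilde\theta_t-(1-\eta\lambda)^t(\theta_0-\tilde\theta_0).$$
The initial difference lies in the hidden matrices, which are all subject to weight decay. So $D_0=0$, and Lemma A.1(b) gives $\|D_{t+1}\|\le2\|D_t\|+\|\theta_0-\tilde\theta_0\|_*$. An $n\times n$ matrix with independent, centered, bounded entries has expected operator norm $O(\sqrt n)$ (Vershynin, 2018, Section 4.4). Hence
$$\mathbb E\|\theta_t-\tilde\theta_t\|\le C(1-\eta\lambda)^t+C2^Tn^{-1/2}.$$
The first term has time average at most $C/T$.

*Changing $s$.* Each neuron owns at most $T+2$ coordinates of $s$, and these blocks are independent standard Gaussian vectors. Choose $\pi=\pi(s,s')$ to minimize $|s-\pi s'|$. Empirical measures of a fixed Gaussian law converge to it in expected Wasserstein-2 distance. Therefore $n^{-1/2}\mathbb E|s-\pi s'|\to0$ as $n\to\infty$, at a rate depending only on $T$ and $L$.

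Training is equivariant, so $\pi\theta_t(g',V',s')=\theta_t(\pi g',\pi V',\pi s')$. Since $\pi$ depends only on $(s,s')$, the pair $(\pi g',\pi V')$ is standard Gaussian and independent of $(g,V,s,s')$. Apply the triangle inequality along
$$(g,V,s)\to(\pi g',V,s)\to(\pi g',\pi V',s)\to(\pi g',\pi V',\pi s'),$$
using (15) for the last move. For $n\ge n_0$, with $n_0$ independent of $d$, we obtain
$$\frac1T\sum_{t<T}\mathbb E\operatorname{dist}(\theta_t,\theta_t')\le C\epsilon+\frac CT+\frac CT\sum_{t<T}\chi_t .$$
Now (12) gives (5). ∎

### C.5 Proofs for Sections 4 and 5

**Proposition 4.1.** For two independent initial neurons, $|w-w'|^2$ is an average of $d$ independent variables in $[0,4]$ with mean $2/3$. Hoeffding's inequality gives $\mathbb P(|w-w'|<1/2)\le e^{-d/50}$. Take a union bound over the fewer than $2n^2$ pairs among the $2n$ neurons. ∎

**Proposition 4.2.** Put $G(w,b)=\mathbb E[y\,\sigma(\langle w,x\rangle+b)]$. The objective is the average over neurons of $-aG(w,b)+\frac\lambda2(a^2+|w|^2)$. The best output weight is $a=G/\lambda$. Each neuron therefore maximizes $G^2-\lambda^2|w|^2$ separately.

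(a) Here $G=\cos b\prod_j\operatorname{sinc}w_j$, where $\operatorname{sinc}t=\sin t/t$. Setting $b$ or a coordinate of $w$ to zero never decreases $G^2-\lambda^2|w|^2$. Now take $b=0$ and $w\in[\pi,2\pi]^k\times\{0\}^{d-k}$. The function is negative on the boundary of this $k$-dimensional cube, and it is positive at the center when $\lambda$ is small. So it has an interior maximum, which is a local maximum in all the variables.

Use one such neuron for each of the $\binom dk$ supports. These neurons are more than $2$ apart, which gives the entropy. For $k=1$ they are equal multiples of the coordinate vectors.

(b) Put $\psi(r)=(1-e^{-r^2/2})/2$. Then $G=\psi(|w|)$ in the first setting and $G=\psi(|w|)\cos b$ in the second. Since $\psi(1)>\lambda$, the function $\psi(r)^2-\lambda^2r^2$ has a global maximum at some $r_*>0$. Any network with $b_i=0$, $|w_i|=r_*$ and $a_i=\psi(r_*)/\lambda$ is a global minimum.

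Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$. So there exist $2n$ unit vectors with all pairwise inner products at most $1/2$. Use $n$ of them as the directions in each network. The neurons are then at least $r_*$ apart, which gives the entropy. Under any permutation, every midpoint neuron has norm at most $\sqrt3r_*/2$. The barrier is therefore at least
$$\lambda^{-1}\psi(r_*)\big[\psi(r_*)-\psi(\sqrt3r_*/2)\big]>0.\qquad∎$$

**Corollary 4.3.** If $n\le C$, take $e_i=w_i$. Otherwise $m_i\ge-\lambda/2$, and (9) holds with zero on the left. By independence, the cumulant tensors are diagonal, and by Lemma B.1(b) their entries have absolute value at most $1$. Hence $\|\kappa_{j+1}[w^j]\|_1\le R^j$ for $j\ge2$. The matrix $J_{m_i}$ is also diagonal, so $\|J_{m_i}X_i\|_1\le K$.

By subsection C.1 at accuracy $\epsilon/2$, some $e_i\in\mathcal E_\theta$ puts $w_i-e_i$ within $\epsilon/2$ of $-J_{m_i}X_i$. Keeping the $k$ largest entries of the latter vector leaves an error of at most $K/\sqrt k$. Take $k\ge4K^2/\epsilon^2$, and note that magnitude pruning gives the best $k$-sparse approximation. The loss bound follows from Lemma A.1(b). ∎

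**Corollary 5.1.** By Lemma A.1(b), $\mathcal L$ is $C$-Lipschitz on the convex, permutation-invariant set $\mathcal B$. With (5), this proves (b) and the weight-matching case of (a).

For activation matching, put $\rho=\operatorname{dist}(\theta_t,\theta_t')$ and use primes for the permuted second network. Optimality and Lemma A.1(b) give $\mathbb E\|h^l-h'^l\|_n^2\le C\rho^2$ in every layer, and $\|f-f'\|_{L^2}\le C\rho$. The interpolated network has $h^1_\alpha=\alpha h^1+(1-\alpha)h'^1$, and for $l\ge2$,
$$h^l_\alpha-\alpha h^l-(1-\alpha)h'^l=\tfrac\alpha nW^l\big[\sigma(h_\alpha^{l-1})-\sigma(h^{l-1})\big]+\tfrac{1-\alpha}nW'^l\big[\sigma(h_\alpha^{l-1})-\sigma(h'^{l-1})\big].$$
On $\mathcal B$ we have $\frac1n\|W^l\|_{\rm op}\le C$. By induction, $h_\alpha^l$ is within $C\rho$ of both $h^l$ and $h'^l$ in root mean square. The same identity at the output puts $f_\alpha$ within $C\rho$ of both $f$ and $f'$. Since $\phi$ is 1-Lipschitz, the barrier is at most $C\rho$, and (5) completes the proof. ∎
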